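# The Critical Horizon of Inference in Latent Structure Influence Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong's marginal forward-backward recursion for the latent structure influence process is an approximation with no error bound. We study for how many time steps the quantities it targets can be computed accurately for every observation sequence. We consider models with at most $m$ states per chain, whose transition probabilities are positive and vary with the source by a factor of at most $R$. Each chain exerts total influence at most $L$, and every influence weight, self-weights included, is at most $\delta$. For fixed $m,R,L$, the answer is governed by an explicit growth rate $\lambda$.

When $\lambda>1$, we locate the critical horizon up to an additive constant. Up to $\log(1/\delta)/\log\lambda-O(1)$ steps, the likelihood and the forward, backward, one-slice and two-slice parameters have a fully polynomial randomized approximation scheme. From $\log(1/\delta)/\log\lambda+O(1)$ steps on, it is NP-hard to approximate the likelihood within a factor exponential in the number of chains. Unless NP = RP, sufficiently small weights make all horizons tractable exactly when $\lambda<1$.

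Chapter 0 fixes notation and reviews earlier work. Chapter 1 states the main theorem, and Chapter 2 proves it. Chapter 3 evaluates it on examples, and Chapter 4 lists what remains open.

## Chapter 0. Notation and Preliminaries

We first describe the process and its posterior distribution. We then quote three standard facts and review the literature.

A **latent structure influence process** [1, Section 2.2], [2] consists of $C$ chains, each with at most $m$ states. The chains start independently from distributions $\pi^{(c)}$ and move according to

$$P(S_{t+1}=s'\mid S_t=s)=\prod_{c}\sum_{c_1}d^{(c_1,c)}\,a^{(c_1,c)}_{s^{(c_1)},\,s'^{(c)}}.$$

The matrices $a^{(c_1,c)}$ are stochastic. The weights are nonnegative and satisfy $\sum_{c_1}d^{(c_1,c)}=1$. Each state $S^{(c)}_t$ is observed through a memoryless channel. Writing $y_t$ for all observations at time $t$, the **marginal parameters** are

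$$\alpha^{(c)}_t(s)=P(S_t^{(c)}=s,\ y_{1:t}),\qquad \beta_t^{(c)}(s)=P(y_{t+1:T}\mid S^{(c)}_t=s),$$

$$\gamma_t^{(c)}(s)=P(S_t^{(c)}=s\mid y_{1:T}),\qquad \xi^{(c_1,c_2)}_{t\to t+1}(i,s)=P(S_t^{(c_1)}=i,\ S_{t+1}^{(c_2)}=s\mid y_{1:T}).$$

A **site** is a pair $v=(c,t)$, and there are $n=CT$ sites. For $u=(c_1,t-1)$ and $v=(c,t)$ we put $d_{uv}=d^{(c_1,c)}$ and $a_{uv}=a^{(c_1,c)}$. For other pairs $d_{uv}=0$. Given an assignment $x$ of states to sites, let

$$q_v(x)=\sum_u d_{uv}\,a_{uv}(x_u,x_v)\quad(t\ge2),\qquad q_v(x)=\pi^{(c)}_{x_v}\quad(t=1).$$

For any nonnegative **evidence vectors** $b_v$, let

$$Z(b)=\sum_x\prod_v q_v(x)b_v(x_v),\qquad \mu(x)=\frac1{Z(b)}\prod_v q_v(x)b_v(x_v).$$

When $b_v(s)=P(y_t^{(c)}\mid S_t^{(c)}=s)$, these are the likelihood and the posterior. An algorithm receives the model and the evidence vectors as rational numbers. Our transition matrices will be positive, so the support of $\mu$ is a product set $\prod_v\Omega_v$.

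Unless stated otherwise, norms and inner products are those of $L^2(\mu)$. Let $E_v$ be conditional expectation given all sites except $v$. Put $D_v=I-E_v$ and $\mathcal L=\sum_vD_v$. Both $E_v$ and $D_v$ are orthogonal projections, and the kernel of $\mathcal L$ consists of the constants. The **Gibbs sampler** $I-\mathcal L/n$ resamples one uniformly chosen site from its conditional law.

We use three known facts.

* **Mixing** [3, Chapter 12]. Suppose all nonzero eigenvalues of $\mathcal L$ are at least $\omega$. After $k$ steps from $x$, the Gibbs sampler is within total variation distance $\mu(x)^{-1/2}e^{-\omega k/n}$ of $\mu$.
* **Types** [4, Theorem 11.1.4]. Let $\mathrm{KL}(z\|z')$ be the relative entropy between the laws on $\{\pm1\}$ with means $z$ and $z'$. The average of $N$ independent signs of mean $z'$ takes each attainable value $z$ with probability between $(N+1)^{-1}e^{-N\,\mathrm{KL}(z\|z')}$ and $e^{-N\,\mathrm{KL}(z\|z')}$.
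* **Maximum cut** [5]. The problem is APX-complete on graphs of maximum degree three. Thus, for some $\eta>0$, it is NP-hard to approximate the maximum cut of such a graph on $k$ vertices within additive error $\eta k$.

Asavathiratham [2] introduced the influence model, and Dong [1, Theorem 4] gave recursions for the marginal parameters of its latent version. Boyen and Koller [6] bounded the expected error of factored filtering in terms of a mixing rate. Pfeffer [7] studied the closely related separable models and bounded the filtering error for two binary chains. Rebeschini and van Handel [8] proved dimension-free bounds for block particle filters under a weak-interaction condition.

The most recent treatment of Dong's model that we know is by Karimi [9]. He derives a product-form backward recursion and a local, one-step error expansion, and notes that this is not a bound uniform in $T$ or $C$. Dagum and Luby [10] showed that approximate inference is NP-hard in general Bayesian networks. None of these works gives matching tractability and hardness bounds for the influence process.

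Our proofs borrow several ideas. Bounding a spectral gap through $\|\mathcal Lf\|^2$ is the integrated Bakry–Émery method, developed for jump processes in [11]. Wang [12] combined it with a two-spin expansion for Ising models, and our Lemma 2 is an estimate of that kind for arbitrary alphabets. His criterion needs pairwise interactions of operator norm below one, which our posteriors need not have. The reduction from counting to sampling is that of Jerrum, Valiant and Vazirani [13]. The hardness proof uses the amplification of fluctuations found by Kesten and Stigum [14], and follows Sly [15] in encoding a cut by gadgets with two phases.

## Chapter 1. Introduction

This chapter shows why the known recursion needs a replacement, introduces the parameters that control the difficulty of inference, and states the result.

### 1.1 The Error of the Marginal Recursion

Theorem 4 of [1] updates the forward parameters by

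$$\alpha_t^{(c)}(s)\leftarrow P(y_t\mid S^{(c)}_t=s)\sum_{c_1,i}\alpha_{t-1}^{(c_1)}(i)\,d^{(c_1,c)}a^{(c_1,c)}_{i,s}.$$

This treats $y_t$ as independent of earlier observations once a single chain is known. Dong describes the resulting algorithm as an approximation. Small weights do not make the displayed formula accurate.

**Example 1.** Take states $\pm1$, uniform initial laws, and all weights equal to $1/C$. Let $a_{i,s}=(1+\theta is)/2$ with $0<\theta<1$. Suppose exact sensors report $+1$ for every chain at times 1 and 2. The true value is $\alpha_2^{(c)}(+1)=4^{-C}(1+\theta)^C$.

The inequality $1+x\le e^x$ gives $P(y_2)\le2^{-C}\cosh^C\theta$. The formula therefore returns at most $(1+\theta)4^{-C}\cosh^C\theta$, which is too small by an exponential factor.

### 1.2 The Growth Rate

**Definition 1.** Let $R>1$, $L\ge1$ and $0<\delta\le1$. The class $\mathcal I(m,R,L,\delta)$ consists of the influence processes with at most $m$ states per chain such that, for all indices,

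$$0<a^{(c_1,c)}_{i,s}\le R\,a^{(c_2,c)}_{j,s},\qquad \sum_c d^{(c_1,c)}\le L,\qquad d^{(c_1,c)}\le\delta .$$

The number of chains, the initial laws and the observation channels are unrestricted.

Put $r=R-1$. Let $\zeta=1/2$ if $m=2$ or $R\le3$, and let $\zeta=1/r$ otherwise. Define

$$\kappa=\frac{r^2\zeta}{2(1+r\zeta)^2}=\begin{cases}\left(\dfrac{R-1}{R+1}\right)^2 & m=2\text{ or }R\le3,\\[2mm] \dfrac{R-1}{8}& m\ge3\text{ and }R>3.\end{cases}$$

The **growth rate** is $\lambda=\kappa L$. We also write

$$\Lambda_T=\sum_{k=0}^{T-1}\lambda^{k/2},\qquad V_T=\sum_{k=0}^{T-1}\lambda^k .$$

### 1.3 The Critical Horizon

**Theorem 1.** Fix $m\ge2$ and rational $R>1$, $L\ge1$. There are constants $K_1,K_2>0$, depending only on $m,R,L$, such that the following hold for the class $\mathcal I(m,R,L,\delta)$ and observation sequences of length $T$.

**(a)** Suppose $\delta\Lambda_T^2\le K_1$. For every observation sequence of positive likelihood, a randomized algorithm computes the likelihood, and any of $\alpha,\beta,\gamma,\xi$ that is defined, within relative error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input length and $1/\varepsilon$. The polynomial does not depend on $\delta$ or $T$.

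**(b)** Suppose $\lambda\ge1$, and fix $\delta,T$ with $\delta V_T\ge K_2$. There is $\varepsilon_0=\varepsilon_0(m,R,L,\delta,T)>0$ such that it is NP-hard to approximate the likelihood within a factor $e^{\varepsilon_0C}$. It is also NP-hard, under Turing reductions, to approximate $\gamma^{(c)}_t(s)$ or $P(S_t^{(c)}=s\mid y_{1:t})$ within additive error $\varepsilon_0$.

The theorem has three cases.

* **If $\lambda>1$, the two parts meet up to a constant number of steps.** We have $V_T\ge\lambda^{T-1}$ and $\Lambda_T^2\le\lambda^T/(\sqrt\lambda-1)^2$. Hence, for a constant $K$ independent of $\delta$, part (a) applies when $T\le T^*-K$ and part (b) applies when $T\ge T^*+K$, where
$$T^*=\frac{\log(1/\delta)}{\log\lambda}.$$
* If $\lambda=1$, part (a) applies when $T\le\sqrt{K_1/\delta}$, and part (b) applies when $T\ge K_2/\delta$.
* If $\lambda<1$, part (a) applies to every $T$ once $\delta\le K_1(1-\sqrt\lambda)^2$.

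The intuition is as follows. Influence is linear, so the mean-field objective for the log likelihood is concave (Section 2.2.4). The exact posterior departs from this picture by terms of order $\delta$. The dynamics, conditioned on the evidence, can amplify these terms by a factor $\lambda$ per step. Concavity is lost when $\delta\lambda^T$ reaches order one.

## Chapter 2. Inference Algorithms and Their Limits

Section 2.1 proves Theorem 1(a), and Section 2.2 proves Theorem 1(b). Section 2.3 treats Viterbi decoding.

### 2.1 Inference Before the Horizon

We first bound the amplification in one time step and analyze a pair of sites. We combine the two into a spectral gap for the Gibbs sampler, and then derive the algorithm. In this section, constants in $O(\cdot)$ depend only on $m,R,L$.

#### 2.1.1 Amplification in One Step

**Lemma 1.** Let $(d_u)$ be a probability vector and let $z_u$ be real numbers. Let $a_u$ be positive distributions on at most $m$ states, with $a_u(s)\le Ra_{u'}(s)$ for all $u,u',s$. Put

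$$\psi(s)=\frac{\sum_ud_ua_u(s)z_u}{\sum_ud_ua_u(s)},\qquad \bar z=\sum_ud_uz_u .$$

Then for every distribution $\nu$ on the states,

$$\sqrt{\mathrm{Var}_\nu\psi}\le\Big(\kappa\sum_ud_uz_u^2\Big)^{1/2}+\frac{\sqrt r}{4\sqrt\kappa}\,\big|E_\nu\psi-\bar z\big| .$$

*Proof.* Subtracting $\bar z$ from every $z_u$ shifts $\psi$ by the same amount and can only decrease $\sum d_uz_u^2$. So assume $\bar z=0$, and put $\sigma^2=\sum d_uz_u^2$.

The function $\psi$ has mean zero under $\sum_ud_ua_u$. Hence $\psi_+=\max\psi$ and $\psi_-=-\min\psi$ are nonnegative. We claim that

$$\psi_\pm\le\tfrac12\sqrt r\,\sigma,\qquad \psi_+\psi_-\le\kappa\sigma^2. \tag{2.1}$$

Let $s$ attain $\psi_+$, and let $a_0=\min_ua_u(s)$. Then

$$0=\sum_ud_ua_u(s)(z_u-\psi_+)\le a_0\Big[-\psi_++r\sum_ud_u(z_u-\psi_+)_+\Big].$$

Let $p_+$ and $\sigma_+^2$ be the sums of $d_u$ and of $d_uz_u^2$ over $\{u:z_u>\psi_+\}$. Define $p_-$ and $\sigma_-^2$ likewise on $\{u:z_u<-\psi_-\}$. The Cauchy–Schwarz inequality, and the same argument for $-z$, give

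$$\psi_\pm\le\frac{r\sqrt{p_\pm}\,\sigma_\pm}{1+rp_\pm}.$$

This proves the first part of (2.1).

The two sets are disjoint, so $\sigma_+\sigma_-\le\sigma^2/2$ and $p:=\sqrt{p_+p_-}\le1/2$. Since $(1+rp_+)(1+rp_-)\ge(1+rp)^2$,

$$\psi_+\psi_-\le\frac{r^2p}{2(1+rp)^2}\,\sigma^2 .$$

On $[0,1/2]$ the right side is largest at $p=\min(1/2,1/r)$. This proves (2.1) for $m\ge3$.

For $m=2$, regard $a_u(1)$ and $z_u$ as random variables under $d$, and let $\bar a$ be the mean of $a_u(1)$. Then

$$\psi_+\psi_-=\frac{\mathrm{Cov}(a_u(1),z_u)^2}{\bar a(1-\bar a)}\le\frac{\mathrm{Var}\,a_u(1)}{\bar a(1-\bar a)}\,\sigma^2 .$$

Let the extreme values of $a_u(1)$ be $l$ and $l+w$. We may assume $w>0$, and we write $\bar a=l+\tau w$. The ratio condition gives $l\ge w/r$ and $1-l-w\ge w/r$. Also $\mathrm{Var}\,a_u(1)\le w^2\tau(1-\tau)$. The last fraction is therefore at most

$$\frac{r^2\tau(1-\tau)}{1+r+r^2\tau(1-\tau)}\le\frac{r^2}{(r+2)^2}=\kappa .$$

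Finally, put $e=E_\nu\psi$. Expanding $E_\nu[(\psi_+-\psi)(\psi+\psi_-)]\ge0$ gives the Bhatia–Davis bound $\mathrm{Var}_\nu\psi\le(\psi_+-e)(\psi_-+e)$. By (2.1), this is at most

$$\kappa\sigma^2+\tfrac12\sqrt r\,\sigma|e|\le\Big(\sqrt\kappa\,\sigma+\frac{\sqrt r\,|e|}{4\sqrt\kappa}\Big)^2.\qquad\square$$

#### 2.1.2 A Pair of Sites

**Lemma 2.** There is an absolute constant $J_0>0$ with the following property. Let $\nu(x_1,x_2)\propto\phi_1(x_1)\phi_2(x_2)e^{W(x_1,x_2)}$ be a law on two finite-valued sites, with $|W|\le J\le J_0$. For a function $f$, put $g=D_1f$ and $h=D_2f$, with all operators and norms taken under $\nu$. Write

$$A=\|g\|^2+\|h\|^2,\qquad A'=\|D_2g\|^2+\|D_1h\|^2 .$$

Then, with absolute implied constants,

$$E[(1+W)gh]\ge\tfrac14A'-O(J^2)A, \tag{2.2}$$

$$|\langle g,h\rangle|\le\tfrac12A'+O(J)A. \tag{2.3}$$

*Proof.* Normalize $\phi_1,\phi_2$ to be probability vectors. The marginals of $\nu$ are then $\nu_i=\phi_ie^{O(J)}$. Hence $\nu=(1+k)\,\nu_1\otimes\nu_2$, where

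$$k=W+w_1(x_1)+w_2(x_2)+O(J^2),\qquad w_1,w_2=O(J).$$

Let $F_1(x_1)$ and $F_2(x_2)$ have mean zero. Then $\langle F_1,F_2\rangle=E_{\nu_1\otimes\nu_2}[kF_1F_2]$, and $w_1,w_2$ contribute nothing to this expectation. Thus

$$|\langle F_1,F_2\rangle|=O(J)\|F_1\|\|F_2\|,\qquad \langle F_1,F_2\rangle=E[WF_1F_2]+O(J^2)\|F_1\|\|F_2\|. \tag{2.4}$$

Write $\bar g=E_2g$, $\bar h=E_1h$, $g'=g-\bar g$ and $h'=h-\bar h$. The functions $\bar g(x_1)$ and $\bar h(x_2)$ have mean zero. Since $E_1g=E_2h=0$, we have $\langle g,\bar h\rangle=\langle\bar g,h\rangle=0$. Therefore

$$\langle g,h\rangle=\langle g',h'\rangle-\langle\bar g,\bar h\rangle. \tag{2.5}$$

Together with (2.4), this gives (2.3).

We next show that $g'$ and $h'$ are close. Assume $Ef=0$, and put $f_i=E_if$. By (2.4), $\|E_2f_1\|=O(J)\|f_1\|$ and $\|E_1f_2\|=O(J)\|f_2\|$. We also have

$$\bar g=f_2-E_2f_1,\qquad \bar h=f_1-E_1f_2,\qquad g'-h'=E_2f_1-E_1f_2 .$$

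For small $J_0$, the first two identities give $\|f_1\|+\|f_2\|\le2(\|g\|+\|h\|)$. The third then gives $\|g'-h'\|^2=O(J^2)A$. Hence

$$\langle g',h'\rangle\ge\tfrac12A'-O(J^2)A .$$

By (2.4), (2.5) and the identity $gh-\bar g\bar h=g'h+\bar gh'$,

$$E[(1+W)gh]=\langle g',h'\rangle+E[W(g'h+\bar gh')]+O(J^2)A .$$

The middle term has absolute value at most $J(\|g'\|\|h\|+\|g\|\|h'\|)\le\frac14A'+J^2A$. This proves (2.2). $\square$

To apply the lemma, we need the interaction between two sites of the posterior. Let

$$P_{uv}(x)=\frac{d_{uv}\,a_{uv}(x_u,x_v)}{q_v(x)}\le R\,d_{uv},$$

with $P_{uv}=0$ when $d_{uv}=0$. This is the probability, given $x$, that $u$ was the source of $v$. For $u\ne v$, put

$$M_{uv}=P_{uv}+P_{vu}-\sum_wP_{uw}P_{vw},\qquad J_{uv}=d_{uv}+d_{vu}+\sum_wd_{uw}d_{vw}.$$

At most one of the three terms of $J_{uv}$ is nonzero. We thus have

$$M_{uv}=O(J_{uv}),\qquad J_{uv}\le L\delta,\qquad \sum_{v\neq u}J_{uv}\le1+2L. \tag{2.6}$$

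**Lemma 3.** Suppose $R\delta\le1/4$. Given all other sites, the law of $(x_u,x_v)$ under $\mu$ is proportional to $\phi_1(x_u)\phi_2(x_v)e^{W}$, where $W=M_{uv}+O(\delta J_{uv})$.

*Proof.* Let superscripts on $q_w$ indicate sources omitted from its defining sum.

Suppose $u$ is one step earlier than $v$. The only factor containing both variables is $q_v=q_v^{-u}/(1-P_{uv})$, and $q_v^{-u}$ does not involve $x_u$. We take $W=-\log(1-P_{uv})=P_{uv}+O(\delta d_{uv})$. The reverse order is symmetric.

Suppose $u$ and $v$ have the same time. The factors containing both variables are the $q_w$ of the next step, and

$$q_w=\frac{q_w^{-u}\,q_w^{-v}}{q_w^{-u,-v}}\left(1-\frac{P_{uw}P_{vw}}{(1-P_{uw})(1-P_{vw})}\right).$$

The first fraction is a function of $x_u$ times a function of $x_v$. The logarithm of the bracket is $-P_{uw}P_{vw}+O(\delta d_{uw}d_{vw})$. We sum this over $w$.

In all other cases no factor contains both variables, and $W=0$. $\square$

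#### 2.1.3 The Spectral Gap

**Theorem 2.** There are $K_0,K_1>0$, depending only on $m,R,L$, such that the following holds whenever $\delta\Lambda_T^2\le K_1$. For every model in $\mathcal I(m,R,L,\delta)$ and all evidence with $Z(b)>0$, every nonzero eigenvalue of $\mathcal L$ is at least $1/(K_0\Lambda_T^2)$.

*Proof.* Since $\delta\le K_1$, we may take $K_1$ small enough for Lemmas 2 and 3 to apply to every pair of sites. Fix $f$ and define

$$g_v=D_vf,\qquad \Psi_v=\sum_uP_{uv}g_u,$$

$$\mathcal E=\sum_v\|g_v\|^2=\langle f,\mathcal Lf\rangle,\qquad \mathcal S=\sum_{u\ne v}\|D_vg_u\|^2,\qquad B=\|\mathcal Lf\|^2+\delta\mathcal E .$$

Sums over $u\ne v$ run over ordered pairs.

*Step 1: completing the square.* At every point $x$,

$$\Big(\sum_vg_v\Big)^2-\sum_v(g_v-\Psi_v)^2=\sum_{u\ne v}(1+M_{uv})g_ug_v-\sum_{u,w}P_{uw}^2g_u^2 .$$

Here $\sum_wP_{uw}^2\le R^2L\delta$. Condition on all sites except $u,v$, apply (2.2) and Lemma 3, and average. Since $J_{uv}^2\le L\delta J_{uv}$, we get

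$$E[(1+M_{uv})g_ug_v]\ge\tfrac14\big(\|D_vg_u\|^2+\|D_ug_v\|^2\big)-O(\delta J_{uv})\big(\|g_u\|^2+\|g_v\|^2\big).$$

Summing over pairs and using (2.6) gives

$$\sum_v\|g_v-\Psi_v\|^2+\tfrac12\mathcal S=O(B). \tag{2.7}$$

*Step 2: two remainders.* Put

$$\psi_v=\sum_uP_{uv}\,E_vg_u,\qquad \rho_v=\|g_v-\psi_v\|,\qquad \chi_v=\sum_ud_{uv}g_u .$$

We have $\Psi_v-\psi_v=\sum_{u\neq v}P_{uv}D_vg_u$ and $\sum_uP_{uv}^2\le R\delta$. By Cauchy–Schwarz, $\sum_v\|\Psi_v-\psi_v\|^2\le R\delta\,\mathcal S$.

Next, $\sum_vd_{uv}d_{u'v}\le L\delta$ for all $u,u'$. So (2.3), applied conditionally, and (2.6) give

$$\sum_v\|\chi_v\|^2\le L\delta\sum_{u,u'}|\langle g_u,g_{u'}\rangle|\le L\delta\,\big(\mathcal S+O(\mathcal E)\big).$$

Combining these bounds with (2.7),

$$\sum_v\big(\rho_v^2+\|\chi_v\|^2\big)=O(B). \tag{2.8}$$

*Step 3: one time step.* Let $v$ have time $t\ge2$, and fix all other sites. As a function of $x_v$, the quantity $\psi_v$ has the form in Lemma 1, with $z_u=E_vg_u$ and $\bar z=E_v\chi_v$. Apply that lemma to the conditional law of $x_v$ and take $L^2(\mu)$ norms. Since $E_v$ is a contraction,

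$$\|D_v\psi_v\|\le\Big(\kappa\sum_ud_{uv}\|g_u\|^2\Big)^{1/2}+O\big(\|E_v\psi_v\|+\|\chi_v\|\big).$$

Because $E_vg_v=0$, we have $\|E_v\psi_v\|\le\rho_v$ and $\|g_v\|\le\|D_v\psi_v\|+\rho_v$. Hence

$$\|g_v\|\le\Big(\kappa\sum_ud_{uv}\|g_u\|^2\Big)^{1/2}+O\big(\rho_v+\|\chi_v\|\big). \tag{2.9}$$

This also holds at time 1, where $\psi_v=0$ and $\|g_v\|=\rho_v$.

*Step 4: all time steps.* Let $e_t^2$ be the sum of $\|g_v\|^2$ over the sites of time $t$, and let $e_0=0$. Minkowski's inequality, the bound $\sum_vd_{uv}\le L$, and (2.8)–(2.9) give

$$e_t\le\sqrt\lambda\,e_{t-1}+\epsilon_t,\qquad \sum_t\epsilon_t^2=O(B).$$

Thus $e_t\le\sum_{k<t}\lambda^{k/2}\epsilon_{t-k}$. By Young's convolution inequality, there is a constant $K$ such that

$$\mathcal E=\sum_te_t^2\le K\Lambda_T^2\big(\|\mathcal Lf\|^2+\delta\mathcal E\big).$$

Take $K_1\le1/(2K)$. The last term is absorbed, and $\langle f,\mathcal Lf\rangle\le2K\Lambda_T^2\|\mathcal Lf\|^2$. Choosing $f$ to be an eigenfunction proves the theorem with $K_0=2K$. $\square$

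#### 2.1.4 Computing the Marginal Parameters

We now prove Theorem 1(a). To **pin** a site to a state is to set the other entries of its evidence vector to zero. To **erase** a site is to set all entries to one.

The parameter $\alpha$ is a value of $Z$ with one site pinned and later times erased. Each of $\beta,\gamma,\xi$ is a ratio of two values of $Z$ obtained by pinning and erasing. Theorem 2 holds for all evidence, so it suffices to approximate $Z(b)$. The case $Z(b)=0$ occurs exactly when some $\Omega_v$ is empty, which is easy to detect.

For $v=(c,t)$, let $a_v^0=\pi^{(c)}$ if $t=1$. Otherwise let $a_v^0$ be any fixed row of a transition matrix into chain $c$.

> **Algorithm 1. Estimation of $Z(b)$**
>
> 1. For each site, choose $x_v^*$ maximizing $b_v(s)a_v^0(s)$. Order the sites as $v_1,\dots,v_n$.
> 2. For each $k$, pin $v_1,\dots,v_{k-1}$ to $x^*$ and make independent runs of the Gibbs sampler from $x^*$. Let $\hat p_k$ be the fraction of runs that end with $x_{v_k}=x^*_{v_k}$.
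> 3. Return $\prod_vq_v(x^*)b_v(x_v^*)\big/\prod_k\hat p_k$.

The output would be exactly $Z(b)$ if each $\hat p_k$ equalled the conditional probability $p_k$ that it estimates.

The factor $q_v$ is within a factor $R$ of $a_v^0(x_v)$. Changing $x_v$ multiplies any other $q_w$ by at most $1+Rd_{vw}$. So, whatever the other sites are, $x_v^*$ has conditional probability at least $p_0=(mR^2e^{RL})^{-1}$. Hence $p_k\ge p_0$, and $x^*$ has mass at least $p_0^n$ under every pinned law.

By Theorem 2 and the mixing bound, runs of length $O(\Lambda_T^2\,n(n+\log(1/\varepsilon)))$ have bias at most $p_0\varepsilon/(8n)$. By Hoeffding's inequality, $O(n^2\varepsilon^{-2}\log(2n))$ runs for each $k$ make every $\hat p_k$ accurate to relative error $\varepsilon/(4n)$, with overall probability at least $7/8$. The output then has relative error at most $\varepsilon$, for $\varepsilon\le 1$. For a ratio, we use two such estimates with $\varepsilon/3$ in place of $\varepsilon$.

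Finally, incoming weights sum to one, so $\delta\ge1/C$ and $\Lambda_T^2\le K_1C$. The running time is therefore polynomial, uniformly in $\delta$ and $T$. This proves Theorem 1(a). $\square$

### 2.2 Inference Beyond the Horizon

We first show that the class can simulate layered networks of signs with growth rate exactly $\lambda$. We then construct a gadget that breaks concavity, and reduce from maximum cut. Put

$$\vartheta=\frac{r\zeta}{1+r\zeta}\in(0,1),\qquad G=\frac L{2\zeta}\ge1 .$$

Both numbers are rational, and $\vartheta^2G=\lambda$.

#### 2.2.1 Signed Networks

**Definition 2.** A *signed network* has layers $U_1,\dots,U_T$ of $\pm1$ variables, each of size at least $L/\delta$. The first layer is independent and uniform. Given the earlier layers, the variables of $U_t$ are independent, and $x_v$ has mean $\vartheta\sum_{u\in U_{t-1}}w_{uv}x_u$. The weights are rational and satisfy

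$$\sum_u|w_{uv}|=1,\qquad \sum_v|w_{uv}|\le G,\qquad |w_{uv}|\le\delta .$$

**Lemma 4.** Given a signed network and $\tau\in\{\pm1\}^{U_T}$, one can construct in polynomial time a model in $\mathcal I(m,R,L,\delta)$ with at most $2\sum_t|U_t|$ chains, and an observation sequence of length $T$. Its likelihood is $P(x_{U_T}=\tau)$ times a positive factor computable in polynomial time.

*Proof.* Name two of the $m$ states $+1$ and $-1$. If $\zeta<1/2$, then $m\ge3$, and we name a third state $0$. Let

$$A^+(i,s)=\frac{1+r\,\mathbf 1[i=s]}{m+r},$$

and let $A^-$ be $A^+$ with rows $+1$ and $-1$ exchanged.

*Chains and weights.* Create a chain of *level* $t$ for each node of $U_t$. If $\zeta<1/2$, also create $|U_t|$ *idle* chains of level $t-1$ for each $t\ge2$. A chain $v\in U_t$ with $t\ge2$ receives

* weight $2\zeta|w_{uv}|$ from $u\in U_{t-1}$, with matrix $A^+$ or $A^-$ according to the sign of $w_{uv}$;
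* weight $(1-2\zeta)/|U_t|$ from each idle chain of level $t-1$, with matrix $A^+$;
* weight zero from all other chains, with matrix $A^+$.

So far, every weight is at most $\delta$ and every outgoing total is at most $L$.

Call the idle chains and the chains of $U_1$ *roots*, and let $C_0\ge L/\delta$ be their number. All matrices into a root have uniform rows, and all initial laws are uniform. At each time a root is therefore uniform, independently of the past and of the other chains at that time.

The roots still need incoming weights. Let $\rho_j\in[0,L]$ be the unused outgoing capacity of chain $j$. Then $\sum_j\rho_j=LC-(C-C_0)\ge C_0$. Give each root weight $\rho_j/\sum_i\rho_i$ from chain $j$. This weight is at most $L/C_0\le\delta$, and the total added to chain $j$ is at most $\rho_j$. The model thus lies in the class.

*Observations.* Each sensor reports a uniformly random set of states containing the true state. The likelihood is then $2^{-(m-1)n}$ times the probability that every state lies in its reported set.

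A chain of level $t$ reports the full set at all times other than $t$. At time $t$ it reports $\{0\}$ if it is idle, $\{\tau_v\}$ if it is a node $v\in U_T$, and $\{\pm1\}$ otherwise.

Suppose the constraints before time $t$ hold. Then $v\in U_t$ takes the value $\sigma\in\{\pm1\}$ at time $t$ with conditional probability

$$\frac{1+r\zeta+r\zeta\,\sigma\sum_uw_{uv}x_u}{m+r}=\frac{2(1+r\zeta)}{m+r}\cdot\frac{1+\vartheta\sigma\sum_uw_{uv}x_u}{2}.$$

This is a constant times the transition probability of the signed network. Multiplying over nodes and summing over the signs proves the lemma. $\square$

#### 2.2.2 A Convex Gadget

A **gadget** has $2\ell$ inner nodes $x_1,x_1',\dots,x_\ell,x_\ell'$ in layer $T-1$, and $2\ell$ outer nodes in layer $T$. Each outer node has weight $1/(2\ell)$ from every $x_i$ and weight $-1/(2\ell)$ from every $x_i'$. Half of the outer nodes are required to be $+1$, and half to be $-1$.

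If the inner nodes are independent with common mean $\nu$, the requirement holds with probability $4^{-\ell}Q_\ell(\nu)$, where

$$Q_\ell(\nu)=E\Big(1-\frac{\vartheta^2Y_\ell^2}{\ell^2}\Big)^{\ell},\qquad Y_j=\frac12\sum_{i\le j}(x_i-x_i').$$

**Lemma 5.** There is $\ell_0=\ell_0(\vartheta)\ge1$ such that, for $\ell\ge\ell_0$, the even function $\Gamma(\nu)=\log\big(Q_\ell(\nu)/Q_\ell(0)\big)$ satisfies $\Gamma''\ge\vartheta^2/2$ on $[-1,1]$.

*Proof.* Put $p=(1-\nu^2)/2$. Each increment of $Y_j$ is $+1$ or $-1$ with probability $p/2$ each, and is zero otherwise. Let $\varphi_\ell(y)=(1-\vartheta^2y^2/\ell)^\ell$, and let $\Delta$ be the centered second difference with step $\ell^{-1/2}$. Then

$$Q_\ell(\nu)=F_\ell(p):=\big((1+p\Delta/2)^\ell\varphi_\ell\big)(0).$$

For $j=0,1,2$, differentiation gives

$$F_\ell^{(j)}(p)=2^{-j}\frac{\ell!}{(\ell-j)!}\;E\,(\Delta^j\varphi_\ell)\big(Y_{\ell-j}/\sqrt\ell\big).$$

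The quantity $\ell^j\Delta^j\varphi_\ell(y)$ is a weighted average of $\varphi_\ell^{(2j)}$ over the points within $j/\sqrt\ell$ of $y$. All points that occur lie in $[-\sqrt\ell,\sqrt\ell]$. There, for $\ell\ge8$, the derivatives of $\varphi_\ell$ of order at most four are bounded by a constant times $(1+y^4)e^{-\vartheta^2y^2/2}$. They converge locally uniformly to the derivatives of $\varphi(y)=e^{-\vartheta^2y^2}$.

Take any sequence $p_\ell\to p$ in $[0,1/2]$. By the central limit theorem, $Y_{\ell-j}/\sqrt\ell$ converges in law to $X\sim\mathcal N(0,p)$. Hence

$$F_\ell^{(j)}(p_\ell)\to2^{-j}E\varphi^{(2j)}(X)=F^{(j)}(p),\qquad F(p)=E\varphi(X)=(1+2\vartheta^2p)^{-1/2},$$

where the first equality is the heat equation. Since the sequence was arbitrary, $F_\ell\to F$ in $C^2[0,1/2]$. Therefore $\Gamma''$ converges uniformly to

$$\frac{d^2}{d\nu^2}\Big[-\tfrac12\log(1+\vartheta^2-\vartheta^2\nu^2)\Big]=\frac{\vartheta^2(1+\vartheta^2+\vartheta^2\nu^2)}{(1+\vartheta^2-\vartheta^2\nu^2)^2}\ge\frac{\vartheta^2}{1+\vartheta^2}>\frac{\vartheta^2}2.\qquad\square$$

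#### 2.2.3 The Reduction

We now prove Theorem 1(b). Set

$$K_2=\frac{49\lambda^2(\ell_0+1)}{\vartheta^4(1-\vartheta^2)},\qquad \ell=\max(\ell_0,\lceil1/\delta\rceil)\le\frac{\ell_0+1}\delta,\qquad H=T-2 .$$

Since $V_T\ge K_2>1+\lambda$, we have $H\ge1$. Also $V_T=1+\lambda+\lambda^2V_H\le3\lambda^2V_H$. The hypothesis $\delta V_T\ge K_2$ thus gives

$$(1-\vartheta^2)V_H>16\ell/\vartheta^4. \tag{2.10}$$

*Step 1: the network.* Take a graph with $k$ vertices and maximum degree three. We use a rational $\omega\in(0,1/(6\ell)]$ and a large integer $N$. Both are chosen below, independently of the graph, and $N$ is taken so that all the following counts are integers.

* For each vertex $i$ and each $t\le H$, place a block of $N_t=NG^{t-H}$ nodes in layer $t$. For $t<H$, each node of block $t+1$ has weight $1/N_t$ from every node of block $t$ of the same vertex.
* For each vertex $i$, add $N/(4\ell)$ gadgets. Their inner nodes have weight $1/N$ from every node in the last block of $i$.
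* For each edge $ij$, add $\omega N$ gadgets. Their inner nodes have weight $1/(2N)$ from every node in the last block of $i$, and weight $-1/(2N)$ from every node in the last block of $j$.

The outgoing total is $G$ in the earlier blocks, at most $\frac12+3\omega\ell\le1$ in the last blocks, and $1$ at inner nodes. So for large $N$ this is a signed network. Each layer has at most $Nk$ nodes, so Lemma 4 yields a model with $C\le2TNk$.

Let $z_i$ be the average of the last block of $i$. Given these averages, the gadgets are independent. The likelihood is therefore a computable factor times

$$\Xi=E\exp\Big(N\Big[\sum_i\frac{\Gamma(\vartheta z_i)}{4\ell}+\omega\sum_{ij}\Gamma\Big(\frac{\vartheta(z_i-z_j)}2\Big)\Big]\Big),$$

where $ij$ runs over edges.

*Step 2: the exponent.* For a path $(z^1,\dots,z^H)\in[-1,1]^H$, with $z^0=0$, define

$$\mathcal J=\sum_{t=1}^HG^{t-H}\,\mathrm{KL}(z^t\,\|\,\vartheta z^{t-1}).$$

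This function is continuous because $\vartheta<1$. Let $I(z)$ be its minimum subject to $z^H=z$, and put

$$\Phi(z)=\frac{\Gamma(\vartheta z)}{4\ell}-I(z).$$

Then $\Phi$ is continuous and even, and $\Phi(0)=0$.

The paths of block averages of different vertices are independent. Each vertex has at most $(N+1)^H$ attainable paths. By the bound on types, each such path has probability between $(N+1)^{-H}e^{-N\mathcal J}$ and $e^{-N\mathcal J}$. The attainable paths form a grid whose mesh tends to zero with growing $N$. Uniform continuity and the degree bound then give

$$\Big|\frac1N\log\Xi-\Theta\Big|\le k\,o_N(1),\qquad \Theta=\max_{z\in[-1,1]^k}\Big[\sum_i\Phi(z_i)+\omega\sum_{ij}\Gamma\Big(\frac{\vartheta(z_i-z_j)}2\Big)\Big], \tag{2.11}$$

where $o_N(1)$ does not depend on the graph.

*Step 3: two phases.* For small $z$, consider the path defined by

$$z^t-\vartheta z^{t-1}=z\,(\vartheta G)^{H-t}/V_H .$$

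It stays in $[-1,1]$, and it ends at $z$ because $\vartheta^2G=\lambda$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(a\|a')\le(a-a')^2/(1-a'^2)$. Hence

$$I(z)\le\frac{z^2}{(1-\vartheta^2)V_H}.$$

Lemma 5 gives $\Gamma(\vartheta z)/(4\ell)\ge\vartheta^4z^2/(16\ell)$. By (2.10), $\Phi(z)>0$ for small $z\ne0$.

Let $\Phi_*=\max\Phi$, and let $z_*$ be the largest maximizer. We have shown that $z_*>0$. Thus $\Gamma_*:=\Gamma(\vartheta z_*)>0$.

*Step 4: recovering the cut.* Let $\mathrm{MC}$ be the maximum cut, and let $K_\Gamma$ be a Lipschitz constant of $\Gamma$. Choose $\omega$ so small that, for all $z\in[-1,1]$,

$$\Phi(z)+3\omega K_\Gamma(|z|-z_*)_+\le\Phi_*+\omega\Gamma_*\eta/4. \tag{2.12}$$

This is possible. The inequality always holds when $|z|-z_*\le\Gamma_*\eta/(12K_\Gamma)$, and on the remaining points $\Phi$ is bounded away from $\Phi_*$.

Setting $z_i=\pm z_*$ according to a maximum cut gives $\Theta\ge k\Phi_*+\omega\Gamma_*\mathrm{MC}$.

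Conversely, clip each $z_i$ to $[-z_*,z_*]$. This changes the edge sum by at most $3K_\Gamma\sum_i(|z_i|-z_*)_+$. The edge sum is convex, so on $[-z_*,z_*]^k$ it is largest at a corner. At a corner it equals $\Gamma_*$ times the size of a cut. With (2.12), we obtain

$$0\le\Theta-k\Phi_*-\omega\Gamma_*\mathrm{MC}\le\omega\Gamma_*\eta k/4 .$$

Now fix $N$ so that $o_N(1)\le\omega\Gamma_*\eta/4$ in (2.11), and let $\varepsilon_1=\omega\Gamma_*\eta/(8T)$. An estimate of the likelihood within a factor $e^{\varepsilon_1C}$ determines $N^{-1}\log\Xi$ within $\omega\Gamma_*\eta k/4$. It therefore determines $\mathrm{MC}$ within $3\eta k/4$.

The numbers $\Phi_*$ and $\Gamma_*$ do not depend on the graph, so fixed rational approximations to them keep the total error below $\eta k$. Approximating the likelihood within $e^{\varepsilon_1C}$ is thus NP-hard.

*Step 5: marginals.* Order the sites by time. The likelihood is $2^{-(m-1)n}\prod_vp_v$, where $p_v$ is the probability that site $v$ lies in its reported set, given that all earlier sites do. We have $p_v\ge1/(m+r)$.

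Replace the reports at $v$ and all later sites by the full set. For this new sequence, the filtered marginal and the one-slice parameter at $v$ coincide, and $p_v$ is a sum of at most $m$ of their entries. A small additive error $\varepsilon_0$ in these entries changes $\log\prod_vp_v$ by at most $2m(m+r)\varepsilon_0TC$. Taking $\varepsilon_0$ small enough that this is at most $\varepsilon_1C$ completes the proof of Theorem 1(b). $\square$

#### 2.2.4 A Bound Valid at Every Horizon

A coarse approximation survives beyond the horizon, and it uses only marginals. For distributions $p_v$ on $\Omega_v$, define the time update

$$\hat p_v(s)=\sum_{u,i}d_{uv}\,p_u(i)\,a_{uv}(i,s),$$

with $\hat p_v=\pi^{(c)}$ at time 1. The mean-field objective is

$$\mathcal F(p)=\sum_{v,s}p_v(s)\log\frac{b_v(s)\hat p_v(s)}{p_v(s)} .$$

**Theorem 3.** For every model in $\mathcal I(m,R,L,\delta)$, every $T$ and all evidence with $Z(b)>0$, the function $\mathcal F$ is concave, and

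$$\max\mathcal F-r^2\delta n/8\le\log Z(b)\le\max\mathcal F .$$

*Proof.* Relative entropy is jointly convex and $\hat p$ is affine in $p$, so $\mathcal F$ is concave.

Order the sites by time, and view $q_v$ as a law for $x_v$ given the earlier sites. The chain rule gives

$$\log Z(b)=\sum_vE_\mu\Big[\log b_v(x_v)-\mathrm{KL}\big(\mu(x_v=\cdot\mid\text{earlier sites})\,\big\|\,q_v\big)\Big].$$

By joint convexity, this is at most $\mathcal F$ evaluated at the marginals of $\mu$.

For the lower bound, apply the Gibbs variational inequality to the product law $\bigotimes_vp_v$. For $t\ge2$ and fixed $x_v=s$, the variable $q_v$ has mean $\hat p_v(s)$ and lies in some interval $[a_0,Ra_0]$ containing all its constituent transition probabilities. Its variance is at most $\sum_ud_{uv}^2\,r^2a_0^2/4\le\delta r^2a_0^2/4$. Taylor's theorem gives $E\log q_v\ge\log\hat p_v(s)-r^2\delta/8$. Summing over sites finishes the proof. $\square$

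### 2.3 Viterbi Decoding

Dong [1, Theorem 5] proved Viterbi decoding hard using matrices with zero entries. Decoding remains hard inside the region of Theorem 1(a).

**Theorem 4.** For every rational $R>1$, finding a most probable latent path is NP-hard in $\mathcal I(2,R,1,1/C)$ with $T=2$.

*Proof.* Given a graph, create one chain for each vertex and two chains $e^+,e^-$ for each edge $e$. All weights equal $1/C$, and all initial laws are uniform. The matrix from an endpoint of $e$ into $e^\pm$ is $A^+$, and every other matrix has uniform rows.

With the sensors of Lemma 4, report only that $e^+$ is $+1$ and $e^-$ is $-1$ at time 2. The probability of a consistent path is proportional to

$$\prod_{ij}\Big(1-\vartheta^2(x_i+x_j)^2/C^2\Big),$$

where $x_i$ is the state of vertex $i$ at time 1. This product is largest exactly at the maximum cuts. $\square$

## Chapter 3. Worked Examples

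We evaluate Theorem 1 for several classes. These are consequences of the theorem, not experiments. The case $L=1$ consists of the doubly stochastic networks, in which each chain exerts as much influence as it receives.

| $m$ | $R$ | $L$ | $\lambda$ | Critical horizon for small $\delta$ |
|---|---|---|---|---|
| 2 | any | 1 | below 1 | infinite |
| 2 | 3 | 8 | 2 | $\log_2(1/\delta)+O(1)$ |
| at least 3 | below 9 | 1 | below 1 | infinite |
| at least 3 | 9 | 1 | 1 | between orders $\delta^{-1/2}$ and $\delta^{-1}$ |
| at least 3 | 17 | 1 | 2 | $\log_2(1/\delta)+O(1)$ |

**Example 2.** In the second row, dividing the largest weight by $2^j$ extends the tractable horizon by only $j+O(1)$ steps. No polynomial-time randomized algorithm can gain more for the whole class unless NP = RP.

**Example 3.** The first and last rows show that a third state changes the answer on doubly stochastic networks. In the last row, $\zeta=1/16$, $\vartheta=1/2$ and $G=8$. The evidence keeps reporting that certain chains are in one of the states $\pm1$, although most of their incoming influence comes from idle chains. This lets the population carrying the sign grow eightfold at each step, while no chain exerts total influence above one.

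## Chapter 4. Conclusions

We have replaced the marginal recursion of [1] by an algorithm of arbitrary relative accuracy for the class $\mathcal I(m,R,L,\delta)$, valid when $\delta\Lambda_T^2\le K_1$. For $\lambda>1$, its horizon is optimal up to an additive constant unless NP = RP.

The algorithm is randomized and much slower than one forward-backward sweep, and we have not optimized its constants. It needs positive transitions and small self-weights, so it does not cover strongly persistent chains. The hardness result concerns worst-case observations, with $\delta$ and $T$ fixed. The exact order of the horizon at $\lambda=1$, and the horizon for observations drawn from the model, are not settled here.
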